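\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lr}{\ell_2^\rho}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\IQC}{IQC}

\title{A Short Proof of the Exponential IQC Theorem\\
via the Intermediate Value Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integral quadratic constraints (IQCs) can certify a decay rate $\rho$ for a
discrete-time linear plant in feedback with a causal uncertainty $\Delta$. The
theorem, due to Boczar, Lessard, Packard, and Recht, assumes that both blocks
are stable in the $\rho$-weighted norm, that each $\tau\Delta$ with
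$0\le\tau\le1$ gives a well-posed loop and obeys a weighted IQC with a bounded
multiplier, and that the plant obeys the opposite inequality strictly. We give
a short, self-contained proof under the same hypotheses. The reciprocal of the
closed-loop gain is continuous in $\tau$, and the IQC forbids it to be small
and positive, so it never reaches zero. The proof invokes neither the classical
IQC theorem nor a small-gain iteration, and it gives an explicit transient
constant that is independent of $\Delta$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A certificate of robust stability is more useful when it comes with a rate. The
IQC theorem of Megretski and Rantzer~\cite{MR} certifies finite gain for a
linear plant $G$ in feedback with an uncertain operator $\Delta$. Boczar,
Lessard, Packard, and Recht~\cite[Thm.~8]{BLPR} showed that in discrete time,
imposing the hypotheses of that theorem on exponentially weighted signals, and
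on the circle $|z|=\rho$, forces the state of $G$ to decay like $\rho^k$.

The difficulty is that an IQC constrains only signals that are already known to
decay. The proof in~\cite{BLPR} rescales the loop and passes this difficulty to
the classical theorem. That theorem is proved by moving from $0$ to $\Delta$
along $\tau\Delta$ in short steps, with a small-gain argument and a fresh use
of the IQC at each step. Decay of the state is then recovered by steering the
plant to its initial condition and building a deadbeat observer.

In this paper we prove the same result (Theorem~\ref{thm:main}) by following
one scalar function of $\tau$. The tools are Parseval's identity, the
Cauchy--Schwarz inequality, and the intermediate value theorem.

\paragraph*{A special case}
Take $G(z)=1/z$ and let $\Delta$ be multiplication by $b>0$. The loop closed
with $\tau\Delta$ is $v_k=\tau b\,v_{k-1}+f_k$. In the $\ell_2$ norm weighted
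by $\rho^{-k}$, the gain from $f$ to $v$ is $\rho/(\rho-\tau b)$ if
$\tau b<\rho$, and is infinite otherwise. Its reciprocal,
\[
  \mu(\tau)=\max\{0,\;1-\tau b/\rho\},
\]
is continuous even at the point where the rate $\rho$ is lost. Before the gain
becomes infinite, it must take every large finite value.

The same is true of nonlinear loops, because $\mu$ is an infimum of
finite-horizon quotients that share one Lipschitz constant in $\tau$. Large
finite gains are exactly what an IQC can exclude, since a finite gain
guarantees the decay needed to apply it.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} contains
the proof. Section~\ref{sec:examples} gives two examples on the role of the
hypotheses, and Section~\ref{sec:conclusion} concludes.

\paragraph*{Related work}
An early version of the theorem appeared in~\cite{BLR}. Other treatments of
exponential rates~\cite{HS,MSE,SZK,ZSC} also reduce to a stability test for a
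rescaled loop. A short Lyapunov proof is available when the IQC holds on every
finite horizon~\cite{LRP}, which is a stronger assumption than the one made
here. Dissipation proofs of the classical theorem are known for rational
multipliers, with sign conditions in~\cite{Seiler} and without them
in~\cite{SV}. Both factorize the multiplier, and the second also uses an
induction on the loop gain. More recent work on homotopies relaxes
well-posedness~\cite{Freeman}, or treats incremental stability by small-gain
steps~\cite{CKFS} or by perturbation in the gap~\cite{CKS}.

The closest argument, and the shortest we know for general multipliers, is that
of~\cite{MR}. We keep its path $\tau\Delta$ and its quadratic estimate, which
we reprove as Proposition~\ref{prop:iqc}. Its perturbation step, choice of step
size, and induction are replaced by the identity~\eqref{eq:inf}. Like the small
gain theorem, this rests on the triangle inequality, but it requires neither a
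stable nominal loop nor a small perturbation, so it is used only once.

The other ingredients are familiar. The reciprocal of a closed-loop gain serves
as a stability margin in~\cite{GS}. For linear operators,
Proposition~\ref{prop:cont} is essentially the Lipschitz continuity of the
minimum modulus, and our use of it is a form of the method of
continuity~\cite[\S5.2]{GT}. Exponential weighting and the treatment of an
initial state as an input are standard devices; see~\cite{DV}. Our contribution
is the shorter proof obtained by combining them.

\section{Notation and preliminaries}\label{sec:prelim}

A signal is a sequence $u=(u_0,u_1,\dots)$ of real vectors, with $z$-transform
$\hat u(z)=\sum_k u_kz^{-k}$. We write $|\cdot|$ for the Euclidean norm and the
induced matrix norm. Fix $\rho\in(0,1)$. All signal norms are weighted:
\[
  \norm{u}_T^2:=\sum_{k=0}^{T}\rho^{-2k}|u_k|^2,\qquad
  \norm{u}:=\sup_T\,\norm{u}_T,\qquad
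  \lr:=\{u:\norm{u}<\infty\}.
\]
For $u\in\lr$, Parseval's identity says that $\norm{u}^2$ is the mean of
$|\hat u(z)|^2$ over the circle $|z|=\rho$.

Operators map signals to signals and need not be linear or time-invariant. An
operator $F$ is \emph{causal} if $(Fu)_k$ depends only on $u_0,\dots,u_k$. Its
\emph{gain} $\norm{F}$ is the least $c\ge0$ such that $\norm{Fu}\le c\norm{u}$
for all $u\in\lr$, and is $\infty$ if there is no such $c$. For causal $F$ and
finite $c\ge0$,
\begin{equation}\label{eq:causal}
  \norm{F}\le c
  \quad\Longleftrightarrow\quad
  \norm{Fu}_T\le c\,\norm{u}_T\ \text{ for all signals $u$ and all $T$}.
\end{equation}
To go from left to right, replace $u_k$ by zero for $k>T$, which does not
change $\norm{Fu}_T$. To go back, let $T\to\infty$.

In~\cite{BLPR}, multiplication by $\rho^{\pm k}$ is denoted $\rho_\pm$, and
$\Delta':=\rho_-\circ\Delta\circ\rho_+$ is assumed to be bounded, that is, to
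have finite gain on unweighted $\ell_2$. Since $\rho_+$ maps $\ell_2$
isometrically onto $\lr$, this says exactly that $\norm{\Delta}<\infty$.

As in~\cite[Prop.~5]{BLPR}, the state of the plant is that of a minimal
realization $(A,B,C,D)$ of $G$. We assume throughout that
$G(\rho z)\in\mathcal{RH}_\infty$, meaning that $G$ is proper and real rational
with all poles in $|z|<\rho$. These poles are the eigenvalues of $A$, so
\[
  g:=\max_{|z|=\rho}|G(z)|
  \qquad\text{and}\qquad
  a:=\Bigl(\sum_{k=0}^\infty\rho^{-2k}|A^k|^2\Bigr)^{1/2}
\]
are finite. We write $Gw$ for the response to $w$ from zero state. Parseval's
identity gives $\norm{G}\le g$.

The interconnection of $G$ and $\Delta$, with external inputs $e$ and $f$, is
\begin{equation}\label{eq:loop}
  x_{k+1}=Ax_k+Bw_k,\qquad v_k=Cx_k+Dw_k+f_k,\qquad w=\Delta v+e.
\end{equation}
It is \emph{well-posed} if, for $x_0=0$, the map
$(v,w)\mapsto(e,f)=(w-\Delta v,\,v-Gw)$ has a causal inverse. Setting $e=0$
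shows that $I-G\Delta$ then has a causal inverse. The interconnection is
\emph{exponentially stable with rate $\rho$} if there is a constant $c$ such
that every solution with $e=0$ and $f=0$ satisfies $|x_k|\le c\rho^k|x_0|$ for
all $k$.

\section{Frequency-domain condition}\label{sec:main}

We begin with the continuity statement, which involves no IQC.

\begin{prop}\label{prop:cont}
Let $H$ be causal with finite gain, and suppose that $I-\tau H$ has a causal
inverse $R_\tau$ for each $\tau\in[0,1]$. Then $\mu(\tau):=1/\norm{R_\tau}$,
with $1/\infty:=0$, is continuous on $[0,1]$.
\end{prop}

\begin{proof}
The input--output pairs of $R_\tau$ are the pairs $(v-\tau Hv,\,v)$, where $v$
is an arbitrary signal. So~\eqref{eq:causal}, applied to $R_\tau$, gives
\begin{equation}\label{eq:inf}
  \mu(\tau)=\inf_{v,\,T\,:\ \norm{v}_T>0}\
  \frac{\norm{v-\tau Hv}_T}{\norm{v}_T}.
\end{equation}
The index set does not depend on $\tau$. Since
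$\norm{Hv}_T\le\norm{H}\norm{v}_T$, each quotient is Lipschitz in $\tau$ with
constant $\norm{H}$. Hence so is the infimum.
\end{proof}

A \emph{multiplier} is a Hermitian-valued function $\Pi$ that is measurable and
bounded on $|z|=\rho$, say $|\Pi(z)|\le p$. This is the usual convention for
the IQC theorem. It is implicit in~\cite{BLPR} and explicit in the
restatement~\cite[Def.~7]{ZSC}; see also Section~\ref{sec:examples}. We do not
assume that $\Pi$ is rational, or that its diagonal blocks have a sign.

\begin{defn}[$\rho$-IQC \cite{BLPR}]
For $v,w\in\lr$, put
\[
  q(v,w):=\frac1{2\pi}\int_0^{2\pi}
  \bmat{\hat v(z)\\ \hat w(z)}^*\Pi(z)\bmat{\hat v(z)\\ \hat w(z)}d\omega,
  \qquad z=\rho e^{j\omega}.
\]
For causal $\Delta$ with finite gain, we write $\Delta\in\IQC(\Pi,\rho)$ if
$q(v,\Delta v)\ge0$ for all $v\in\lr$.
\end{defn}

The next estimate is the only place where the frequency-domain inequality
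enters.

\begin{prop}\label{prop:iqc}
Suppose that for some $\epsilon>0$,
\begin{equation}\label{eq:fdi}
  \bmat{G(z)\\ I}^*\Pi(z)\bmat{G(z)\\ I}\preceq-\epsilon I
  \qquad\text{whenever }|z|=\rho,
\end{equation}
and set $\kappa:=1+p(3+2g)/\epsilon$. If $v,w\in\lr$ and $q(v,w)\ge0$, then
$\norm{w}\le\kappa\norm{v-Gw}$.
\end{prop}

\begin{proof}
Let $f:=v-Gw$ and expand $q$ at $(v,w)=(Gw,w)+(f,0)$. By~\eqref{eq:fdi},
Cauchy--Schwarz, and Parseval,
\[
  0\le q(v,w)\le-\epsilon\norm{w}^2+2p(1+g)\norm{w}\norm{f}+p\norm{f}^2.
\]
If $\norm{w}\le\norm{f}$, there is nothing to prove. Otherwise the last term is
at most $p\norm{w}\norm{f}$, and dividing by $\norm{w}$ gives
$\epsilon\norm{w}\le p(3+2g)\norm{f}$.
\end{proof}

We can now prove the theorem.

\begin{thm}[Exponential stability {\cite[Thm.~8]{BLPR}}]\label{thm:main}
Let $\rho\in(0,1)$, let $G(\rho z)\in\mathcal{RH}_\infty$, and let $\Pi$ be a
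multiplier. Let $\Delta$ be a causal operator for which $\Delta'$ is bounded.
Assume that
\begin{enumerate}[i)]
  \item $G$ and $\tau\Delta$ form a well-posed interconnection for each
    $\tau\in[0,1]$;
  \item $\tau\Delta\in\IQC(\Pi,\rho)$ for each $\tau\in[0,1]$;
  \item inequality~\eqref{eq:fdi} holds for some $\epsilon>0$.
\end{enumerate}
Then~\eqref{eq:loop} is exponentially stable with rate $\rho$. More precisely,
every solution with $e=0$ and $f=0$ satisfies
\[
  |x_k|\le\bigl(a+\rho^{-1}a^2\kappa\,|B|\,|C|\bigr)\,\rho^k\,|x_0|
  \qquad\text{for all }k\ge0.
\]
\end{thm}

\begin{proof}
By i), Proposition~\ref{prop:cont} applies to $H=G\Delta$. Let $R_\tau$ and
$\mu$ be as defined there, and put $\gamma:=1+g\kappa$.
\begin{enumerate}[(a)]
\item \emph{A finite gain is at most $\gamma$.}
Suppose $\mu(\tau)>0$, and let $f\in\lr$. Then $v:=R_\tau f$ and
$w:=\tau\Delta v$ lie in $\lr$, and $v=Gw+f$. By ii), iii), and
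Proposition~\ref{prop:iqc},
\begin{equation}\label{eq:bound}
  \norm{w}\le\kappa\norm{f},
  \qquad\text{hence}\qquad
  \norm{v}\le\gamma\norm{f}.
\end{equation}
Therefore $\mu(\tau)\ge1/\gamma$.

\item \emph{The gain is finite.}
The function $\mu$ is continuous, $\mu(0)=1$, and by (a) it takes no value in
$(0,1/\gamma)$. By the intermediate value theorem, $\mu(1)>0$.
So~\eqref{eq:bound} holds at $\tau=1$.

\item \emph{The state decays.}
An unforced solution of~\eqref{eq:loop} has $w=\Delta v$ and $v=Gw+h$, where
$h_k:=CA^kx_0$. Thus $v=R_1h$ with $\norm{h}\le a|C||x_0|$,
and~\eqref{eq:bound} gives $\norm{w}\le\kappa a|C||x_0|$. The state equation
gives
\[
  \rho^{-k}x_k=(A/\rho)^kx_0
  +\rho^{-1}\sum_{i=0}^{k-1}(A/\rho)^{k-1-i}B\,\rho^{-i}w_i .
\]
By Cauchy--Schwarz, $\rho^{-k}|x_k|\le a|x_0|+\rho^{-1}a|B|\norm{w}$, and the
stated bound follows.\qedhere
\end{enumerate}
\end{proof}

\begin{rem}
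The constant depends on the realization of $G$ and on $\rho$, $p$, and
$\epsilon$, but not on $\Delta$. Minimality served only to locate the
eigenvalues of $A$, so the theorem holds for any realization whose eigenvalues
lie in $|z|<\rho$.
\end{rem}

\begin{rem}
No step used $\rho<1$. With $x_0=0$ and both inputs present,
\eqref{eq:loop} gives $v=R_1(f+Ge)$ and $w=\Delta v+e$. So for $\rho=1$, steps
(a) and (b) also prove the discrete-time version of the classical IQC theorem.
\end{rem}

\section{Examples}\label{sec:examples}

The proof does not depend on the following examples. They explain why it
retains the parameter $\tau$ and the bound $p$.

\paragraph*{The endpoints do not suffice}
Take the special case of Section~\ref{sec:intro} with $b=2\rho$, and the
multiplier for which
\[
  q(v,w)=4\rho^2\norm{v-Gw}^2-\norm{w}^2 .
\]
Condition i) holds because $G$ is a delay, and iii) holds with $\epsilon=1$.
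Condition ii) is clear at $\tau=0$. It also holds at $\tau=1$: if $w=2\rho v$,
then $\norm{Gw}=2\norm{v}$, so $\norm{v-Gw}\ge\norm{v}$. Nevertheless
$x_k=(2\rho)^kx_0$. Any proof of Theorem~\ref{thm:main} must therefore use ii)
at intermediate values of $\tau$.

\paragraph*{An unbounded multiplier}
The conclusion can fail if $\Pi$ may be unbounded and $q$ may equal $+\infty$.
Take $G(z)=1-(1-\rho/z)^2$ and $\Delta=I$. If $1-\tau G(z)=0$ with
$0<\tau\le1$, then $1-\rho/z$ has zero real part, and on $|z|=\rho$ this forces
$z=\rho$. So $m(z):=\min_{\tau\in[0,1]}|1-\tau G(z)|$ is positive on the rest
of that circle. Let $\Pi(z)$ be the matrix of the form
\[
  m(z)^{-2}\,|\hat v-G(z)\hat w|^2-|\hat w|^2,
\]
with the first term omitted at $z=\rho$. Then i) holds because $G$ is strictly
proper, and iii) holds with $\epsilon=1$. For $w=\tau v$ the integrand of $q$
is nonnegative almost everywhere, so ii) holds too. But the closed loop has a
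double pole at $\rho$, so some unforced solutions have size of order $k\rho^k$.

\section{Conclusion}\label{sec:conclusion}

Under the hypotheses of Theorem~\ref{thm:main}, the reciprocal of the weighted
closed-loop gain is continuous along $\tau\Delta$ and avoids an interval
$(0,1/\gamma)$. These two facts bound the gain at $\tau=1$, and one convolution
estimate turns that bound into decay of the state. The rescaled loop, the
iterated small-gain argument, the steering input, and the observer can all be
dispensed with.

\end{document}
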